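# The perturbation index of time-varying port-Hamiltonian descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular linear port-Hamiltonian descriptor systems with a pointwise invertible factor $Q$ in the Hamiltonian are known to have index at most two under constant rank conditions. It is determined what remains of this bound when only well-posedness is assumed, that is, causal smooth solvability for every smooth inhomogeneity. For $C^\infty$ coefficients there is no bound. Well-posed lossless systems of arbitrarily large perturbation index are constructed with two variables, and with four variables and a constant leading matrix. Their loss of derivatives is computed exactly. If a well-posed system is real analytic and port-Hamiltonian on a neighborhood of the compact time interval, then its perturbation index is at most three. More precisely, its loss of derivatives is at most $2-1/k$, where $k$ is a vanishing order determined by the coefficients. Polynomial examples attain both bounds for every $k\ge2$.

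## 1 Introduction

Energy based modeling of constrained physical systems leads to *port-Hamiltonian differential-algebraic equations (pHDAEs)*. In the linear time-varying framework of Beattie, Mehrmann, Xu and Zwart [1], the state equation on a compact interval $\mathbb I=[t_0,t_f]$ is

$$
E\dot x=[(J-R)Q-EK]x+f, \tag{1}
$$

where $f$ collects the port terms and any perturbation of the model. The coefficients are real $n\times n$ matrix functions with

$$
Q^TE=E^TQ\ge0,\qquad \frac{d}{dt}(Q^TE)=Q^T(EK-JQ)+(EK-JQ)^TQ,\qquad Q^TRQ\ge 0, \tag{2}
$$

and the Hamiltonian is $\frac12x^TQ^TEx$. We assume that $Q$ is pointwise invertible. Some such assumption is needed for any index bound, see Remark 4.

It is shown in [1] that pHDAEs of index two are common, and a structure preserving regularization is derived under constant rank assumptions. Later work identified two as the limit. Mehl, Mehrmann and Wojtylak [12] proved that regular systems with constant coefficients have index at most two. For variable coefficients the same bound comes from the condensed forms of Scholz [15] and of Mehrmann and Unger [13, Section 7], which again require constant ranks. Under such conditions the index agrees with the *perturbation index* of Hairer, Lubich and Roche [8], see [5, Theorem 4.8]. The solution is then controlled by its initial value, by $f$ and by $\dot f$.

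Rank changes are discussed for general DAEs in [5]. The global canonical forms of Kunkel and Mehrmann [10] for skew-adjoint DAEs admit some rank changes, but in their setting the size of the differential part is constant. The number three has appeared in two other settings with constant coefficients: as the index of pencils built from non-maximal linear relations [6], and as a bound for the complex resolvent index in Hilbert spaces [4].

We ask whether the bound two is a consequence of the port-Hamiltonian structure and solvability alone. Our first result is that it is not, and that no other bound holds for smooth coefficients (Theorem 8). One of the examples is a lossless circuit with four variables, constant $E$, $Q=I$ and $K=0$. It has index two for $t\le0$ and index one for $t>0$. For every smooth $f$ it has exactly one smooth solution, which depends causally on $f$. Nevertheless, a suitable choice of one coefficient makes its perturbation index equal to any given integer $\kappa\ge4$. This does not contradict [1], whose rank hypothesis fails at $t=0$. It shows that this hypothesis cannot be replaced by well-posedness, even if the regularization is carried out piecewise.

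Our second result is that a bound reappears for systems that are real analytic and port-Hamiltonian on a neighborhood of $\mathbb I$. If such a system is well-posed, then its perturbation index is at most three, whatever its size and its rank changes (Theorem 14). The value three occurs already for coefficients that are quadratic in $t$ (Theorem 15).

Both phenomena have relatives in partial differential equations. Kohn [9] found hypoelliptic operators that lose arbitrarily many derivatives. Colombini and Spagnolo [3] used flat oscillating coefficients to destroy the well-posedness of weakly hyperbolic equations, which holds in the analytic case [2]. We use coefficients of that kind, although in our examples the energy of free motions is conserved.

Section 2 contains the definitions and introduces the examples, which are analyzed in Section 3. Section 4 provides an estimate for ordinary differential equations near a pole. It is applied to analytic pHDAEs in Section 5.

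## 2 Linear pHDAEs and their perturbation index

Multiplying (1) by $Q^T$ and renaming the coefficients, we obtain

$$
\mathcal Lx:=E\dot x-Ax=f,\qquad E=E^T\ge0,\qquad \dot E+A+A^T\le0. \tag{3}
$$

Conversely, (3) has the form (1)–(2) with $Q=I$, $K=0$, $R=-\frac12(\dot E+A+A^T)$ and $J=A+R$. From now on a pHDAE is a system (3) with smooth coefficients, where smooth means $C^\infty$. It is *lossless* if $\dot E+A+A^T=0$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the norm of $C^s(\mathbb I)$, which is the Hölder norm if $s$ is not an integer. Two standard facts will be used for $m\in\mathbb N_0$ and $m<s<m+1$. The first is the interpolation inequality $\|g\|_s\le C\|g\|_m^{m+1-s}\|g\|_{m+1}^{s-m}$. The second is that mollification at a scale $\delta\in(0,1]$ splits a smooth $g$ into smooth parts,

$$
g=g_1+g_2,\qquad \|g_1\|_{m+1}\le C\delta^{s-m-1}\|g\|_s,\qquad \|g_2\|_m\le C\delta^{s-m}\|g\|_s. \tag{4}
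$$

**Definition 1.** The system (3) is *well-posed* if it has a smooth solution on $\mathbb I$ for every smooth $f$, and if this solution can be chosen to vanish on $[t_0,\tau]$, $\tau>t_0$, whenever $f$ vanishes there.

**Definition 2.** The *perturbation index* $\kappa$ of (3) is the smallest positive integer for which there is a constant $C$ with

$$
|x(\tau)|\le C\Big(|x(t_0)|+\sum_{j<\kappa}\max_{[t_0,\tau]}|(\mathcal Lx)^{(j)}|\Big)
$$

for all smooth $x$ and all $\tau\in\mathbb I$. The *loss of derivatives* $\ell$ is the infimum of all $s\ge0$ for which there is a constant $C$ with

$$
\|x\|_0\le C\big(|x(t_0)|+\|\mathcal Lx\|_s\big) \tag{5}
$$

for all smooth $x$. Either quantity is $\infty$ if no such estimate exists.

The first notion is the usual one, see [8] and [5, Definition 2.2]. Both are invariant under smooth invertible scalings and changes of basis.

**Lemma 3.** *If (3) is well-posed, then*

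$$
\operatorname{rank}\,[E(t),\,A(t)]=n\quad\text{for all }t\in\mathbb I. \tag{6}
$$

*If in addition $\ell<\infty$, then $\ell+1\le\kappa\le\lfloor\ell\rfloor+2$. In particular, $\kappa=\lceil\ell\rceil+1$ if $\ell$ is not an integer.*

*Proof.* Every value $f(t)$ must lie in the range of $[E(t),A(t)]$, which gives (6). The inequality $\ell\le\kappa-1$ is immediate.

Let $m=\lfloor\ell\rfloor+1$, $f=\mathcal Lx$ and $t_0<\tau<t_f$. Let $\pi$ be the Taylor polynomial of $f$ of degree $m$ at $\tau$, and let $\chi$ be a smooth cutoff that equals one near zero. Define

$$
f_\eta=f\quad\text{for }t\le\tau,\qquad f_\eta=\pi+\chi\big((t-\tau)/\eta\big)(f-\pi)\quad\text{for }t>\tau .
$$

Then $f_\eta$ is smooth, and the term containing $\chi$ has $C^m$ norm $O(\eta)$. Hence

$$
\limsup_{\eta\to0}\|f_\eta\|_m\le C\sum_{j\le m}\max_{[t_0,\tau]}|f^{(j)}|,
$$

with $C$ independent of $\tau$. By well-posedness, $\mathcal Lx_\eta=f_\eta$ has a smooth solution that agrees with $x$ on $[t_0,\tau]$. Applying (5) with $s=m$ to $x_\eta$ and letting $\eta\to0$ gives $\kappa\le m+1$. ∎

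**Remark 4.** If singular $Q$ were allowed, then every square constant coefficient DAE $E\dot x=Ax+f$ would satisfy (1)–(2), with Hamiltonian zero. One takes $Q=-(I-EE^+)A$, $J=0$, $R=I$ and $K=-E^+A$, where $E^+$ is the Moore–Penrose inverse.

In the following examples we identify $\mathbb R^2$ with $\mathbb C$, so that $J_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ becomes multiplication by $i$.

**Example 5.** Connect each port of a gyrator with gyration resistance $\rho(t)$ in series with a unit capacitor. The capacitor voltages $v$ and the loop currents $w$ satisfy the lossless pHDAE

$$
\begin{bmatrix}I_2&0\\0&0\end{bmatrix}
\begin{bmatrix}\dot v\\ \dot w\end{bmatrix}
=\begin{bmatrix}0&I_2\\-I_2&-\rho J_2\end{bmatrix}
\begin{bmatrix}v\\ w\end{bmatrix}
+\begin{bmatrix}f_1\\ f_2\end{bmatrix}, \tag{7}
$$

where $f_1$ and $f_2$ represent current and voltage sources. The pencil at a fixed time is regular, of index one if $\rho(t)\ne0$ and of index two otherwise. In complex notation, (7) is equivalent to

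$$
w+i\frac{d}{dt}(\rho w)=\dot f_2-f_1,\qquad v=f_2-i\rho w. \tag{8}
$$

**Example 6.** For $\rho\ge0$ the system

$$
\rho\dot z=\big(J_2-\tfrac12\dot\rho I_2\big)z+f \tag{9}
$$

is a lossless pHDAE with two variables. The pencil at each fixed time is regular of index at most one. In complex notation the system reads $z+i(\rho\dot z+\frac12\dot\rho z)=if$.

## 3 PHDAEs with smooth coefficients

In this section $\mathbb I=[-1,1]$, and $\rho\in C^\infty((-\infty,1])$ vanishes for $t\le0$ and is positive for $t>0$. Set

$$
\bar\rho(t)=\max_{\tau\le t}\rho(\tau),\qquad
\nu=\limsup_{t\downarrow0}\frac{\log\rho(t)}{\log\bar\rho(t)}\in[1,\infty]. \tag{10}
$$

The number $\nu$ measures how far $\rho$ falls below its earlier values. If it is finite, then $\rho\ge c_\epsilon\bar\rho^{\,\nu+\epsilon}$ on $(0,1]$ for every $\epsilon>0$, with some $c_\epsilon>0$.

The Landau–Kolmogorov inequality on a half-line [11] states that

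$$
\sup|\rho^{(j)}|\le C_{j,m}(\sup|\rho|)^{1-j/m}(\sup|\rho^{(m)}|)^{j/m},\qquad 0<j<m.
$$

Applying it on $(-\infty,t]$ with large $m$, we get

$$
\sup_{\tau\le t}|\rho^{(j)}(\tau)|\le C_{j,\epsilon}\,\bar\rho(t)^{1-\epsilon}
\qquad(j\ge0,\ \epsilon>0,\ 0<t\le1). \tag{11}
$$

Examples 5 and 6 lead to the scalar operator

$$
Dz=z-\Lambda z,\qquad \Lambda z=-i(\rho\dot z+\beta\dot\rho z),
$$

with $\beta=1$ and $\beta=\frac12$, respectively. If $\phi$ is a real primitive of $1/\rho$ on $(0,1]$, then

$$
Dz=i\rho^{1-\beta}e^{i\phi}\frac{d}{dt}\big(\rho^\beta e^{-i\phi}z\big)\qquad\text{on }(0,1]. \tag{12}
$$

**Lemma 7.** *Let $\beta\in\{\frac12,1\}$ and $s_*=1+\beta(\nu-1)$, and let $D$ act on $C^\infty(\mathbb I,\mathbb C)$.*

*i) If $Dz=0$ on $[-1,\tau]$, then $z=0$ there.*

*ii) If $\nu<\infty$, then $D$ is onto, and $\|z\|_0\le C_s\|Dz\|_s$ for every $s>s_*$.*

*iii) If $0\le s<s_*$, then $\|z\|_0/\|Dz\|_s$ is unbounded over the nonzero smooth $z$ that vanish on $[-1,0]$.*

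*Proof.* i) On $[-1,0]$ we have $Dz=z$. On $(0,\tau]$ the function $\rho^\beta e^{-i\phi}z$ is constant by (12), and it tends to zero as $t\downarrow0$.

ii) The estimates below hold for every $\epsilon>0$, with constants depending on $\epsilon$. Let $g$ be smooth. Each term of $(\Lambda^jg)^{(l)}$ is a product of $j$ factors that are $\rho$ or derivatives of $\rho$, and one derivative of $g$ of order at most $j+l$. By (11),

$$
\sup_{[0,t]}|(\Lambda^jg)^{(l)}|\le C\bar\rho(t)^{j-\epsilon}\|g\|_{j+l}. \tag{13}
$$

We also have

$$
\int_0^t\rho^{\beta-1}|\dot\rho|\,d\tau\le C\bar\rho(t)^{\beta-\epsilon}. \tag{14}
$$

For $\beta=1$ this follows from (11). For $\beta=\frac12$ we use a one-sided form of Glaeser's argument [7]. Let $a=\sup_{\tau\le t}|\ddot\rho(\tau)|$. If $\tau\le t$ and $\dot\rho(\tau)>0$, then Taylor's formula gives

$$
0\le\rho\big(\tau-\dot\rho(\tau)/a\big)\le\rho(\tau)-\dot\rho(\tau)^2/(2a).
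$$

Thus $\frac{d}{d\tau}\sqrt\rho\le\sqrt{a/2}$ on $(0,t]$. Since $\sqrt\rho$ starts at zero and is nonnegative, its total variation on $[0,t]$ is at most twice its positive variation, and hence at most $\sqrt{2a}$. Now (11) gives (14).

For $m\ge1$ define $\mathcal R_mg=0$ on $[-1,0]$ and

$$
\mathcal R_mg(t)=-i\rho(t)^{-\beta}e^{i\phi(t)}\int_0^t\rho^{\beta-1}e^{-i\phi}\Lambda^mg\,d\tau,\qquad t>0. \tag{15}
$$

With $q=\Lambda^{m-1}g$, the integrand is bounded by $\rho^\beta|\dot q|+\rho^{\beta-1}|\dot\rho||q|$. By (13) and (14), the integral is bounded by $C\bar\rho(t)^{m-1+\beta-\epsilon}\|g\|_m$. Therefore

$$
|\mathcal R_mg(t)|\le C\bar\rho(t)^{m-s_*-\epsilon}\|g\|_m. \tag{16}
$$

By (12), $r=\mathcal R_mg$ is the only solution of $Dr=\Lambda^mg$ on $(0,1]$ with $\rho^\beta r\to0$ as $t\downarrow0$. It follows that $\mathcal R_mg=\Lambda^mg+\mathcal R_{m+1}g$. Hence

$$
z=\sum_{j<m}\Lambda^jg+\mathcal R_mg \tag{17}
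$$

is independent of $m$, and it solves $Dz=g$ on both sides of zero.

To see that $z$ is smooth, we differentiate $\rho\dot r=(i-\beta\dot\rho)r-i\Lambda^mg$ repeatedly. By induction on $l$,

$$
|r^{(l)}|\le C\rho^{-l}\Big(|r|+\sum_{j<l}|(\Lambda^mg)^{(j)}|\Big). \tag{18}
$$

The right side is $O(\bar\rho^{\,m-s_*-l\nu-\epsilon})$. Given $l$, we can therefore choose $m$ so large that $r,\dots,r^{(l)}$ tend to zero as $t\downarrow0$. Then (17) shows that $z\in C^l(\mathbb I)$. Thus $D$ is onto, and by i) the function (17) is the only smooth solution.

For the estimate we may assume that $s>s_*$ is not an integer. Let $m=\lfloor s\rfloor\ge1$. Fix $t>0$ and split $g$ as in (4) with $\delta=\bar\rho(t)/\bar\rho(1)$. Then

$$
z=\sum_{j<m}\Lambda^jg+\Lambda^mg_1+\mathcal R_{m+1}g_1+\mathcal R_mg_2 .
$$

By (16), $|z(t)|\le C(1+\delta^{s-s_*-\epsilon})\|g\|_s$, and we take $\epsilon<s-s_*$. For $t\le0$ we have $z(t)=g(t)$.

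iii) Choose $\nu'<\nu$ and $\epsilon\in(0,1)$ with $s+\epsilon<1+\beta(\nu'-1)$. There are arbitrarily small $t>0$ for which $\rho(t)\le\delta^{\nu'}$, where $\delta=\bar\rho(t)$. For such a $t$ take $t_*\le t$ with $\rho(t_*)=\delta$. By (11) there is $c>0$, independent of $t$, such that

$$
\delta/2\le\rho\le\delta\qquad\text{on }\mathbb I_*=[t_*-c\delta^\epsilon,\,t_*].
$$

In particular, $\mathbb I_*\subset(0,t]$.

Rescale a fixed nonnegative bump function to a function $\chi$ supported in the interior of $\mathbb I_*$, and put $g=\chi e^{i\phi}$. On $\mathbb I_*$ the derivatives of $\chi$ and $\phi$ of order $j\ge1$ are $O(\delta^{-j})$. Hence $\|g\|_j\le C\delta^{-j}$, and interpolation gives $\|g\|_s\le C\delta^{-s}$.

The function $z=-i\rho^{-\beta}e^{i\phi}\int_0^{\,\cdot}\rho^{\beta-1}\chi\,d\tau$, extended by zero, is smooth and solves $Dz=g$. At the chosen time, $|z(t)|\ge c'\delta^{-\beta\nu'+\beta-1+\epsilon}$ with $c'>0$. Consequently

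$$
\frac{\|z\|_0}{\|Dz\|_s}\ge \frac{c'}{C}\,\delta^{\,s+\epsilon-1-\beta(\nu'-1)}\longrightarrow\infty
$$

as $t\downarrow0$ along the chosen times. ∎

**Theorem 8.** *Let $\rho\in C^\infty((-\infty,1])$ vanish for $t\le0$ and be positive for $t>0$, and let $\nu$ be given by (10). Each of the lossless pHDAEs (7) and (9) is well-posed on $[-1,1]$ if and only if $\nu<\infty$. In that case each has exactly one smooth solution for every smooth $f$, and*

$$
\ell=\nu+1\quad\text{for (7)},\qquad\qquad \ell=\frac{\nu+1}{2}\quad\text{for (9)}.
$$

*Proof.* Let $\nu<\infty$. For (9) all assertions follow from Lemma 7 with $\beta=\frac12$. For (7), formula (8) and Lemma 7 with $\beta=1$ give unique solvability, well-posedness and $\ell\le\nu+1$.

For the lower bound take $z$ as in part iii), and put $w=z$ and $v=\int_{-1}^{\,\cdot}z\,d\tau$. Then $x=(v,w)$ and $f=\mathcal Lx$ vanish on $[-1,0]$, and $f_1=0$, $\dot f_2=Dz$. Hence $\|f\|_{s+1}\le C\|Dz\|_s$, so that (5) fails for every exponent below $\nu+1$.

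If $\nu=\infty$, the same test functions show that $\ell=\infty$ for both systems. Suppose that $\mathcal L$ were onto. By part i) it would be a continuous bijection of the Fréchet space $C^\infty(\mathbb I,\mathbb R^n)$. The open mapping theorem would then give (5) for some $s$, a contradiction. ∎

The formula for (7) has a simple interpretation. While $\rho\approx\delta$, a source of amplitude $\delta^s$ and frequency $1/\delta$ is in resonance with the circuit and charges the capacitors to about $\delta^{s-1}$. The source is then switched off, and $\rho$ drops to $\delta^\nu$. The energy does not change, but the current $|w|=|v|/\rho$ grows to about $\delta^{s-1-\nu}$.

**Example 9.** For a real number $\nu\ge1$ let

$$
\rho(t)=\exp\Big(-\frac{1+(\nu-1)\sin^2(1/t)}{t}\Big)\quad(t>0),\qquad \rho(t)=0\quad(t\le0).
$$

This function is smooth, and $e^{-1/t-\pi}\le\bar\rho(t)\le e^{-1/t}$. Hence (10) returns the given $\nu$. Theorem 8 and Lemma 3 yield the following.

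- For every integer $\kappa\ge4$, system (7) with $\nu=\kappa-\frac52$ is well-posed and has perturbation index $\kappa$.
- For every integer $\kappa\ge3$, system (9) with $\nu=2\kappa-4$ is well-posed and has perturbation index $\kappa$.

Multiplying $\rho$ by a positive constant does not change $\nu$. All the indices obtained for (7) therefore occur in every $C^\infty$ neighborhood of a single constant coefficient pHDAE of index two.

**Remark 10.** System (7) satisfies the usual constant rank conditions on $[-1,0]$ and on every $[\eta,1]$, $\eta>0$. Its differential part has size zero on the first interval and two on the second. The reductions on these pieces cannot be combined into a representation of the solution of the form

$$
\dot\xi=\hat A\xi+\sum_{j\le m}\hat B_jf^{(j)},\qquad \xi(-1)=0,\qquad x=\hat C\xi+\sum_{j\le m}\hat D_jf^{(j)}
$$

with bounded coefficients and $m<\nu+1$. This holds for any dimension of $\xi$, and even if only those $f$ are admitted that vanish for $t\le0$. Indeed, Gronwall's inequality would give $\|x\|_0\le C\|f\|_m$ for the test functions in the proof of Theorem 8.

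**Remark 11.** Gevrey regularity of any order $\sigma>1$ does not restore a bound. Fix $\nu>1$ and $1>\delta_1>\delta_2>\dots\to0$. On $[\frac1{m+1},\frac1m]$ let $\rho$ rise from $\delta_{m+1}^\nu$ to $\delta_m$ and then fall to $\delta_m^\nu$. Use fixed monotone transition functions of Gevrey order less than $\sigma$ that are constant outside the respective half of the interval. Then $\rho\ge\bar\rho^{\,\nu}$, with equality at the points $1/m$, so that (10) returns $\nu$. Moreover, $\rho$ is a series of these transition functions with coefficients bounded by $\delta_m$. If $\delta_m$ decreases fast enough, the series converges in the norm $\sup_j\|\rho^{(j)}\|_0/j!^\sigma$.

**Remark 12.** Two variables are needed. Let $n=1$, let the sign conditions in (3) hold on a neighborhood of $\mathbb I$, and assume (6). At a zero of $E$ we have $\dot E=0$ and hence $A<0$. Thus $\lambda E-A\ge c>0$ on $\mathbb I$ for some $\lambda$. The function $y=e^{-\lambda t}x$ satisfies $E\dot y+(\lambda E-A)y=e^{-\lambda t}f$. At a maximum of $|y|$ in $(t_0,t_f]$ we have $y\dot y\ge0$, and so $c|y|\le e^{-\lambda t}|f|$. Therefore $\ell=0$.

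## 4 Dissipative differential equations near a pole

At a rank change, an analytic pHDAE gives rise to an ordinary differential equation with a pole. We treat it by the classical splitting according to the eigenvalues of the leading coefficient, see Wasow [16]. A one-sided bound on the Hermitian part makes shearing transformations unnecessary, so that no powers of $t$ are lost.

Fix one side of the origin. Let $\mathbb J_\varepsilon$ be $(0,\varepsilon]$ or $[-\varepsilon,0)$ accordingly, let $t_\varepsilon$ be its nonzero endpoint, and write

$$
[p]_\alpha=\sup_{t\in\mathbb J_\varepsilon}|t|^{-\alpha}|p(t)|.
$$

**Lemma 13.** *Let $F$ be a complex square matrix function that is meromorphic at zero and satisfies $F+F^H\le C_0|t|^{-1}I$ near zero on the chosen side. Then for every real $\alpha$ outside a finite set there are $C,\varepsilon_0>0$ such that*

$$
[p]_\alpha\le C\Big(\varepsilon^{-\alpha}|p(t_\varepsilon)|+\big[t(\dot p-Fp)\big]_\alpha\Big) \tag{19}
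$$

*for all $0<\varepsilon\le\varepsilon_0$ and all $p\in C^1(\mathbb J_\varepsilon)$ with $[p]_\alpha<\infty$.*

*Proof.* The conclusion is preserved under direct sums and under each of the following operations.

a) Adding a bounded matrix function to $F$. The additional term is at most $C\varepsilon[p]_\alpha$ and is absorbed for small $\varepsilon_0$.

b) Passing between $F$ and $T^{-1}FT$, where $T$ is analytic and $T(0)$ is invertible. The substitution $p=T\tilde p$ produces only the additional term $T^{-1}\dot T$, which is bounded.

c) Adding $i\omega(t)I$ with real continuous $\omega$. This amounts to multiplying $p$ by a scalar function of modulus one.

We use induction on the pole order $m$ of $F$, and write $r=\dot p-Fp$ and $q=|t|^{-\alpha}p$.

If $m\le1$, then by a) we may assume that $F=F_0/t$ with constant $F_0$. In the variable $\tau=\log(\varepsilon/|t|)\ge0$, the bounded function $q$ satisfies

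$$
\frac{dq}{d\tau}=(\alpha I-F_0)q-|t|^{-\alpha}tr.
$$

Suppose that $\alpha$ is not the real part of an eigenvalue of $F_0$. We integrate the stable part of this equation from $\tau=0$ and, since $q$ is bounded, the unstable part from $\tau=\infty$. This gives (19).

Let $m\ge2$. On the chosen side write $F=|t|^{-m}H$ with $H$ analytic at zero. Then $H(0)+H(0)^H\le0$. The Riesz projections of $H(t)$ that belong to the distinct eigenvalues of $H(0)$ are analytic near zero. By the Gram–Schmidt process their ranges have analytic bases $T_j(t)$ that are orthonormal for real $t$. With $T=[T_1,T_2,\dots]$, the matrix $T(0)$ is invertible and

$$
T^{-1}FT=\operatorname{diag}(T_1^HFT_1,\,T_2^HFT_2,\dots).
$$

Each block satisfies the hypothesis of the lemma. By b) we may therefore assume that $H(0)$ has only one eigenvalue $\lambda$. Necessarily $\operatorname{Re}\lambda\le0$.

If $\operatorname{Re}\lambda=0$, then the semidefinite matrix $H(0)+H(0)^H$ has trace zero. Thus $H(0)$ is skew-Hermitian, and so $H(0)=\lambda I$. By c) we may subtract $\lambda|t|^{-m}I$ from $F$. This lowers the pole order and leaves the Hermitian part unchanged, so the induction hypothesis applies.

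If $\operatorname{Re}\lambda<0$, then a constant similarity makes $H(0)+H(0)^H$ negative definite. Since $m\ge2$, for small $\varepsilon_0$ we obtain

$$
\frac{d}{dt}|q|\le\frac{a-|q|}{|t|}\quad\text{almost everywhere},\qquad a=[tr]_\alpha .
$$

On $[-\varepsilon,0)$ this gives $|q|\le\max\{|q(-\varepsilon)|,a\}$. On $(0,\varepsilon]$ it gives $\frac{d}{dt}(t|q|)\le a$, and hence $|q|\le a$ because $q$ is bounded. ∎

## 5 PHDAEs with analytic coefficients

In this section $E$ and $A$ are real analytic and satisfy the sign conditions in (3) on an open interval containing $\mathbb I$. We also assume (6), and shrink the open interval so that (6) holds on all of it.

By Rellich's theorem [14], a real symmetric analytic matrix function on an interval is diagonalized by a real orthogonal analytic matrix function. A nonnegative analytic function on an open interval has only zeros of even order unless it vanishes identically. It therefore has an analytic square root, which may change sign. It follows that $E=G^2$ with $G=G^T$ analytic. Setting $M=-A-G\dot G$, we have

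$$
\mathcal Lx=G\frac{d}{dt}(Gx)+Mx,\qquad M+M^T=-(\dot E+A+A^T)\ge0 .
$$

The matrix $Z=E+M$ is pointwise invertible. Indeed, $\xi^TZ=0$ implies $|G\xi|^2+\xi^TM\xi=0$, hence $G\xi=0$ and then $\xi^TM=0$. This gives $\xi^T[E,A]=0$, so that $\xi=0$.

For smooth $x$ and $f=\mathcal Lx$ put

$$
b=e^{-t}Gx,\qquad h=e^{-t}GZ^{-1}f,\qquad X=GZ^{-1}G .
$$

Then $f=e^tG\dot b+Zx$, and therefore

$$
x=Z^{-1}\big(f-e^tG\dot b\big),\qquad b+X\dot b=h. \tag{20}
$$

The matrix function $X$ is analytic and satisfies $X+X^T\ge0$. In particular, $\ker X=\ker X^T$ pointwise.

A second application of Rellich's theorem gives

$$
XX^T=U\Sigma^2U^T, \tag{21}
$$

where $U$ is analytic with orthonormal columns, and $\Sigma$ is analytic and diagonal with no diagonal entry identically zero. If $X\equiv0$, both matrices are void. The diagonal entries of $\Sigma$ have finitely many zeros in $\mathbb I$, each of finite order.

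**Theorem 14.** *Let $E$ and $A$ be real analytic, with $E=E^T\ge0$ and $\dot E+A+A^T\le0$, on an open interval containing $\mathbb I$, and assume (6). Let $k\ge1$ be an integer that bounds the orders of the zeros in $\mathbb I$ of the diagonal entries of $\Sigma$ in (21). Then (5) holds for every $s>2-1/k$, so that*

$$
\ell\le2-\frac1k .
$$

*In particular, every well-posed system that is real analytic and of the form (3) on a neighborhood of $\mathbb I$ has perturbation index at most three.*

*Proof.* The last assertion follows from the first and Lemma 3. We may assume that $s=1+\theta$ with $1-1/k<\theta<1$. By (20) it suffices to prove

$$
\|\dot b\|_0\le C\big(|b(t_0)|+\|h\|_s\big) \tag{22}
$$

for all smooth $b$, where $h=b+X\dot b$. This is trivial if $X\equiv0$, so we exclude that case.

*Step 1: localization.* The function $c=b-h=-X\dot b$ satisfies

$$
\frac12\frac{d}{dt}|c|^2=-\dot b^TX^T\dot b-c^T\dot h\le|c||\dot h| .
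$$

Hence $\|b\|_0\le C(|b(t_0)|+\|h\|_1)$. Put $\mathcal N=\|b\|_\theta+\|h\|_s$. We will show that each point of $\mathbb I$ has a relative neighborhood, independent of $b$, on which

$$
|\dot b|\le C\mathcal N. \tag{23}
$$

By compactness, (23) then holds on $\mathbb I$. The inequality $\|b\|_\theta\le\eta\|\dot b\|_0+C_\eta\|b\|_0$ with small $\eta$ then yields (22). After a shift of time, the point under consideration is $t=0$.

*Step 2: the values at zero.* With $X_0=X(0)$ and $X_1=\dot X(0)$ we have

$$
X_0\dot b(0)=h(0)-b(0),\qquad (I+X_1)\dot b(0)+X_0\ddot b(0)=\dot h(0). \tag{24}
$$

Write $\dot b(0)=\xi+\xi'$ with $\xi\in\ker X_0$ and $\xi'\perp\ker X_0$. The first equation gives $|\xi'|\le C\mathcal N$. The function $\xi^TX(t)\xi$ is nonnegative on both sides of zero and vanishes at zero, so $\xi^TX_1\xi=0$. Also $\xi^TX_0=0$. Multiplying the second equation by $\xi^T$ gives

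$$
|\xi|^2=\xi^T\big(\dot h(0)-X_1\xi'\big).
$$

Thus $|\dot b(0)|\le C\mathcal N$, and then $|X_0\ddot b(0)|\le C\mathcal N$ by (24).

The coefficients of the polynomial

$$
\pi(t)=b(0)+t\dot b(0)+\tfrac12t^2X_0^+X_0\ddot b(0)
$$

are therefore bounded by $C\mathcal N$. Replacing $b$ by $b-\pi$ and $h$ by $h-\pi-X\dot\pi$ increases $\mathcal N$ by at most a constant factor. In view of (24), we may thus assume in proving (23) that

$$
b(0)=\dot b(0)=h(0)=\dot h(0)=0. \tag{25}
$$

*Step 3: an equation with a pole.* Wherever $\Sigma$ is invertible, both $X$ and $X^T$ have the same range as $U$. By continuity, $X=UYU^T$ everywhere, with $Y=U^TXU$. Moreover $Y+Y^T\ge0$ and $YY^T=\Sigma^2$. The matrix function $V=\Sigma^{-1}Y$ is meromorphic and orthogonal for real $t$. It is therefore bounded, and hence analytic.

For small $t\ne0$ put

$$
F=-Y^{-1}=-V^T\Sigma^{-1},\qquad \Gamma=\dot FF^{-1}=\dot V^TV-V^T\Sigma^{-1}\dot\Sigma V .
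$$

These functions are meromorphic at zero and satisfy

$$
F+F^T\le0,\qquad |F|\le C|t|^{-k},\qquad |\Gamma|\le C|t|^{-1}. \tag{26}
$$

Define the smooth functions $\gamma=U^T(b-h)$ and $g=-U^T\dot U\gamma-U^T\dot h$. From $b-h=-UYU^T\dot b$ we get $b=h+U\gamma$ and $\gamma=-YU^T\dot b=-Y(\dot\gamma-g)$. Together with (25) this gives

$$
\dot\gamma=F\gamma+g,\qquad \dot\gamma(0)=g(0)=0,\qquad \|\gamma\|_0+\|g\|_\theta\le C\mathcal N. \tag{27}
$$

It remains to bound $\dot\gamma$ by $C\mathcal N$ near zero, on each side that belongs to $\mathbb I$.

*Step 4: averaging and differentiation.* On such a side, with $|t|\le1$, let $\delta(t)=t|t|^{k-1}$ and

$$
\tilde g(t)=\frac1{\delta(t)}\int_{t-\delta(t)}^tg(\tau)\,d\tau .
$$

The interval of integration lies between $0$ and $t$, and

$$
\delta\,\dot{\tilde g}=g(t)-g(t-\delta)+\dot\delta\,\big(g(t-\delta)-\tilde g\big).
$$

Using (27), we obtain

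$$
|\tilde g|\le C|t|^\theta\mathcal N,\qquad |g-\tilde g|\le C|t|^{k\theta}\mathcal N,\qquad |\dot{\tilde g}|\le C|t|^{-k(1-\theta)}\mathcal N. \tag{28}
$$

Let $p=F\gamma+\tilde g=\dot\gamma-(g-\tilde g)$. Since $\dot F\gamma=\Gamma(p-\tilde g)$, we have

$$
\dot p-(F+\Gamma)p=-\Gamma\tilde g+F(g-\tilde g)+\dot{\tilde g}.
$$

By (26) and (28), the right side is bounded by $C|t|^{-k(1-\theta)}\mathcal N$.

By (26), Lemma 13 applies to $F+\Gamma$. Choose a non-exceptional $\alpha$ with $0<\alpha<1-k(1-\theta)$, and fix a sufficiently small $\varepsilon$. Neither choice depends on $b$. Since $\gamma$ and $g$ are smooth and $\dot\gamma(0)=0$, we have $p=O(|t|)$, so that $[p]_\alpha<\infty$. At the fixed point $t_\varepsilon\neq0$, the formula $p=F\gamma+\tilde g$ gives $|p(t_\varepsilon)|\le C\mathcal N$. Now (19) yields $[p]_\alpha\le C\mathcal N$.

Hence $|\dot\gamma|\le|p|+|g-\tilde g|\le C\mathcal N$ on $\mathbb J_\varepsilon$. Since $\dot b=\dot h+\dot U\gamma+U\dot\gamma$, this proves (23). ∎

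The circuit of Example 5 shows that neither bound can be lowered.

**Theorem 15.** *Let $k\ge2$ be an integer and $\rho(t)=t^k$. Then (7) is a lossless pHDAE on $\mathbb R$ that is well-posed on $\mathbb I=[0,1]$, with exactly one smooth solution for every smooth $f$. On $\mathbb I$ its loss of derivatives is $2-1/k$ and its perturbation index is three.*

*Proof.* We use (8) and the operator $D$ with $\beta=1$. If $Dw=0$ on $[0,\tau]$, then $t^ke^{-i\phi}w$ is constant by (12) and tends to zero. Thus $w=0$ on $[0,\tau]$.

For smooth $g$, the function $\Lambda^mg$ is $t^{m(k-1)}$ times a smooth function. Hence (15) gives $\mathcal R_mg=O(t^{(m-1)(k-1)})$. By (18), any given number of derivatives of $\mathcal R_mg$ tend to zero as $t\downarrow0$ if $m$ is large. As before, (17) is independent of $m$ and defines a smooth solution of $Dw=g$. This proves unique solvability and well-posedness.

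With $G=E$ we find, in complex notation,

$$
X=\operatorname{diag}\Big(\frac{i\rho}{1+i\rho},\,0\Big),
$$

so that we may take $\Sigma=t^k(1+t^{2k})^{-1/2}I_2$. Theorem 14 gives $\ell\le2-1/k$.

For the converse let $\chi\ge0$ be a bump function supported in $(\frac12,1)$, and put $g=\chi(t/\delta)e^{i\phi}$. On the support of $g$ we have $\phi^{(j)}=O(\delta^{-kj})$ for $j\ge1$. Hence $\|g\|_s\le C\delta^{-ks}$ for every $s\ge0$. Take $f_1=0$ and $f_2=\int_0^{\,\cdot}g\,d\tau$. The solution vanishes near zero, and by (12),

$$
|w(\delta)|=\delta^{1-k}\int\chi\,d\tau,\qquad \|f\|_{s+1}\le C\delta^{-ks}.
$$

Letting $\delta\to0$, we see that (5) with exponent $s+1$ requires $ks\ge k-1$. Thus $\ell=2-1/k$, and Lemma 3 gives $\kappa=3$. ∎

**Remark 16.** Theorem 14 needs both the rank condition and the port-Hamiltonian structure. The equation $t^{2m}x=f$ on $[-1,1]$ has the form (3) but violates (6). Bump functions of shrinking width at the origin show that $\ell\ge2m$. The equation $t\dot x-cx=f$ on $[0,1]$, with $c>0$, satisfies (6) but not the dissipation condition in (3). Take $x=t^c\chi(t/\delta)$, where $\chi=0$ near zero and $\chi=1$ on $[1,\infty)$. Then $x(0)=0$, $x(1)=1$ and $\|f\|_s\le C\delta^{c-s}$, so that $\ell\ge c$.

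## Conclusion

For linear pHDAEs with pointwise invertible $Q$, the index bound two depends on the rank assumptions under which it was derived. If only well-posedness is required, then the sharp bound for the perturbation index is three for systems that are real analytic and port-Hamiltonian on a neighborhood of the time interval. For smooth coefficients, and for Gevrey coefficients of any order greater than one, there is no bound. This remains so for lossless systems with four variables, a constant leading matrix and a single point at which the index changes.
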